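# Weak regularity conditions and arbitrary patterns of maximal monotone sums in nonreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Say that a maximal monotone operator $T$ has property (R) if $T+B$ is maximal monotone whenever $B$ is maximal monotone and $D(T)\cap\operatorname{int}D(B)\neq\emptyset$. Say that it has property (W) if $S+A^*TA$ is maximal monotone whenever $S$ is maximal monotone of type (NI), $A$ is linear and continuous, and the generalized interior point condition for the Fitzpatrick functions holds. We prove that in every nonreflexive Banach space (R) does not imply (W). We also prove that every such space carries two operators with both properties whose sum is not maximal, although the difference of their domains is a closed linear subspace. More generally, under this condition the maximal finite subsums of a sequence of such operators can follow any hereditary pattern. If the space is in addition separable or Asplund, the operators can be taken single-valued and densely defined, and the difference of the domains is the whole space.

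**Key Words.** maximal monotone operator, regularity condition, Fitzpatrick function, operator of type (NI), Bing map

**AMS subject classification.** 47H05, 46B10, 46N10, 54F15

## 1 Introduction

By a theorem of Rockafellar [15], two maximal monotone operators on a reflexive Banach space have a maximal monotone sum if the domain of one meets the interior of the domain of the other. Whether reflexivity can be omitted was decided only in 2026, when Yang [21] found counterexamples on $c_0$, $\ell^1$ and related spaces. Boţ [4] simplified the construction.

Much of the theory concerns weaker regularity conditions. Let $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ be maximal monotone, with Fitzpatrick functions $\varphi_S$ and $\varphi_T$, and let $A:X\to Y$ be linear and continuous. In reflexive spaces $S+A^*TA$ is maximal monotone under any of the following conditions:

(i) $X=Y$, $A=\mathrm{id}_X$ and $D(T)\cap\operatorname{int}D(S)\neq\emptyset$;

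(ii) $A(D(S))-D(T)$ is a closed linear subspace;

(iii) $0\in{}^{ic}\big(A(\operatorname{co}D(S))-\operatorname{co}D(T)\big)$;

(iv) $0\in{}^{ic}\big(A(\operatorname{pr}_X\operatorname{dom}\varphi_S^*)-\operatorname{pr}_Y\operatorname{dom}\varphi_T^*\big)$;

(v) $0\in{}^{ic}\big(A(\operatorname{pr}_X\operatorname{dom}\varphi_S)-\operatorname{pr}_Y\operatorname{dom}\varphi_T\big)$.

In all Banach spaces each of (i)–(iv) implies (v) (cf. [5, Remark 3]).

Boţ and Csetnek [5] asserted that (iv) suffices in separable Asplund spaces. Their proof quotes a statement that would make every maximal monotone operator on such a space of type (NI). That statement is false on $c_0$ (see [6]), and Yang's example refutes the assertion itself. The argument of [5] does work when both operators are of type (NI) (see [12, 19]). Sum theorems under weak conditions are also known for two linear operators, for two operators with closed convex domains (see [18]), and for two operators with ${}^{ic}D(S)\neq\emptyset\neq{}^{ic}D(T)$ (see [20]).

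The remaining question is for which operators the weak conditions suffice. For condition (i) one operator can be tested at a time. Verona and Verona [17] (see also [21, Section 1]) showed that if $T+N_C$ is maximal for every closed convex $C$ with $D(T)\cap\operatorname{int}C\neq\emptyset$, then $T$ has the following property.

**(R)** $T+B$ is maximal monotone for every maximal monotone $B:Y\rightrightarrows Y^*$ with $D(T)\cap\operatorname{int}D(B)\neq\emptyset$.

In the examples of [4, 21] one summand already fails this test. The corresponding requirement for the weak conditions is the following.

**(W)** $S+A^*TA$ is maximal monotone for every Banach space $X$, every linear and continuous $A:X\to Y$ and every maximal monotone $S:X\rightrightarrows X^*$ of type (NI) for which (v) holds.

Property (W) contains all chain rules for $T$ and the sum rules with all subdifferentials. If a class of operators contains those of type (NI), and (v) is sufficient within it, then all its members have (W). So (W) is the natural candidate for repairing [5]. One would like to know whether it follows from (R), and whether the weak conditions suffice for the sum of two operators that have it.

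We show that both answers are negative in every nonreflexive Banach space. Property (R) does not give the sum rule with the normal cone of a subspace of codimension two (Theorem 15). Two operators having both (R) and (W) can satisfy (ii) and have a nonmaximal sum (Corollary 14). The main result, Theorem 13, shows that the maximal finite subsums of a sequence of such operators can form any prescribed hereditary family, while (ii) holds for any two subsums. Thus a sum can fail to be maximal although every proper subsum has (R) and (W).

The construction uses the triangular matrices of Gossez [8], Bueno and Svaiter [6] and Bauschke, Borwein, Wang and Yao [1]. It also uses Yang's idea of coupling infinitely many triangular blocks to a Lipschitz profile whose total mass may be infinite. We replace the linear equation in each block by a complementarity problem. This produces operators whose domains are governed by an arbitrary $F_\sigma$ set $\Omega$. The central step is that such an operator has (W) as soon as $\Omega$ meets every nonconstant path. A theorem of continuum theory [9, 10] then supplies disjoint sets of this kind.

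## 2 Preliminaries

All spaces are real Banach spaces and $\mathbb N=\{1,2,\dots\}$. For a convex set $C$, the relation $0\in{}^{ic}C$ means that $\bigcup_{\lambda>0}\lambda C$ is a closed linear subspace. We write $N_C$ for the normal cone operator of $C$. A *path* is a continuous mapping of a compact interval.

We norm $X\times X^*$ by $\|(x,x^*)\|^2=\|x\|^2+\|x^*\|^2$ and put
$$c(x,x^*)=\langle x,x^*\rangle,\qquad r(w)=\tfrac12\|w\|^2+c(w)\ge0 .$$
The graph and the domain of $S:X\rightrightarrows X^*$ are $G(S)$ and $D(S)$. A pair $w$ is *monotonically related* to $S$ if $c(w-a)\ge0$ for all $a\in G(S)$. A monotone operator is maximal exactly when its graph contains all such pairs.

The *Fitzpatrick function* of $S$ is $\varphi_S(w)=c(w)-\inf_{a\in G(S)}c(w-a)$. It is convex and lower semicontinuous, and
$$\langle u-x,x^*\rangle\le\varphi_S(u,u^*)-\langle x,u^*\rangle\quad\text{for all }(x,x^*)\in G(S).\tag{1}$$
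We abbreviate $Q_S=\operatorname{pr}_X\operatorname{dom}\varphi_S$.

Let $S$ be maximal monotone. Then $\varphi_S\ge c$, with equality exactly on $G(S)$ (cf. [7]). If $x_i\to x$ in norm and the $x_i^*\in Sx_i$ are bounded, then every weak* cluster point of $(x_i^*)$ lies in $Sx$. The operator $S$ is *of type (NI)* if
$$\inf_{(x,x^*)\in G(S)}\langle x^*-u^*,\widehat x-u^{**}\rangle\le0\quad\text{for all }(u^*,u^{**})\in X^*\times X^{**}.$$
Subdifferentials of proper, convex and lower semicontinuous functions are of this type, and so are all maximal monotone operators on reflexive spaces (see [16]).

We use the following known results.

**Theorem 1** *Let $B:Y\rightrightarrows Y^*$ be maximal monotone with $\operatorname{int}D(B)\ne\emptyset$.*

*(a) (cf. [14]) The set $C=\overline{D(B)}$ is convex, $\operatorname{int}C=\operatorname{int}D(B)$, and $B$ is locally bounded on $\operatorname{int}C$.*

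*(b) (cf. [2, 3]) If a closed linear subspace $Y_0$ meets $\operatorname{int}D(B)$, then $B+N_{Y_0}$ is maximal monotone.*

**Theorem 2** *Let $S$ and $T$ be maximal monotone of type (NI).*

*(a) (cf. [12, 19]) If (v) holds, then $S+A^*TA$ is maximal monotone of type (NI).*

*(b) (cf. [13]) For every $z\in X\times X^*$ one has $\inf_{w\in G(S)}r(w-z)=0$.*

**Theorem 3** *(cf. [18, Theorem 3.4 and Corollary 5.5], [5, Theorem 5]) Let $S$ and $T$ be maximal monotone and let (v) hold. If $\varphi_{S+A^*TA}\ge c$, then $S+A^*TA$ is maximal monotone.*

Theorem 5 of [5], which provides the representability of $S+A^*TA$, does not depend on the false statement mentioned in the introduction.

Let $Y_0$ be a closed linear subspace of $Y$ and $T:Y_0\rightrightarrows Y_0^*$. We define $\widetilde T:Y\rightrightarrows Y^*$ by
$$G(\widetilde T)=\{(y,y^*):y\in Y_0,\ y^*|_{Y_0}\in Ty\}.$$
This operation commutes with sums.

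**Proposition 4** *(cf. [1, Theorem 2.17 and Corollary 2.18]) The operator $\widetilde T$ is maximal monotone if and only if $T$ is. Every maximal monotone operator on $Y$ with domain in $Y_0$ is of this form. If $\widetilde T$ is maximal monotone of type (NI), then so is $T$.*

**Theorem 5** *(cf. [9, 10]) Every compact metric space admits a continuous real function such that all continua contained in its level sets are hereditarily indecomposable. In particular, no level set contains an arc.*

We also need a continuous version of Theorem 2(b). Its proof combines partitions of unity with the iteration used by Marques Alves and Svaiter in [11].

**Lemma 6** *Let $S$ be maximal monotone of type (NI), let $\mathcal Z\subseteq X\times X^*$ be bounded and let $\varepsilon>0$. There is a norm continuous $\sigma:\mathcal Z\to G(S)$ with $r(\sigma(z)-z)<\varepsilon$ for all $z\in\mathcal Z$.*

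**Proof.** Put $\Gamma=\varphi_S-c\ge0$ and $\Psi(w,z)=\Gamma(w)+r(w-z)$. The function $\Psi$ is convex in $w$, because $c(w-z)-c(w)$ is affine in $w$.

Let $\tau:\mathcal Z\to X\times X^*$ be continuous and let $\eta>0$. By Theorem 2(b), each point of $\mathcal Z$ has a neighbourhood on which $\Psi(w,\tau(\cdot))<\eta$ for one fixed $w\in G(S)$. A locally finite partition of unity therefore gives a continuous $\tau'$ with $\Psi(\tau'(z),\tau(z))<\eta$ on $\mathcal Z$.

Fix $\eta\in(0,1]$. We obtain successively continuous mappings $\sigma_i$ with
$$\Psi(\sigma_0(z),z)<\eta,\qquad\Psi(\sigma_{i+1}(z),\sigma_i(z))<4^{-i-1}\eta .$$
Convexity of $\varphi_S$, together with $\varphi_S\ge c$ at the midpoint of $w$ and $w'$, gives $-c(w-w')\le2\Gamma(w)+2\Gamma(w')$. Hence
$$\tfrac12\|w-w'\|^2\le2\Psi(w,w')+2\Gamma(w').$$
It follows that $\|\sigma_{i+1}(z)-\sigma_i(z)\|^2\le5\cdot4^{-i}\eta$. So $(\sigma_i)$ converges uniformly to a continuous $\sigma$ with $\|\sigma(z)-\sigma_0(z)\|\le5\sqrt\eta$. Since $\Gamma$ is lower semicontinuous, $\Gamma\circ\sigma=0$, that is, $\sigma$ maps into $G(S)$.

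For a fixed $a\in G(S)$ we have
$$\Psi(w,z)\ge\tfrac12\|w-z\|^2+c(w-z)-c(w-a).$$
The last two terms form an affine function of $w$ whose coefficients are bounded for $z\in\mathcal Z$. Thus $\sigma_0$ has a bound independent of $\eta$. As $r$ is Lipschitz on bounded sets, it suffices to take $\eta$ small. ■

## 3 Monotone operators with prescribed domains

In this section and in Theorems 10 and 11, $Y$ is a nonreflexive space that is separable or Asplund. Its dual ball is then weak* sequentially compact but not weakly sequentially compact. So some weak* null sequence in $Y^*$ is not weakly null. Passing to a subsequence and rescaling, we obtain $e_j^*\in Y^*$ and $e^{**}\in Y^{**}$ with
$$\|e_j^*\|\le1,\qquad e_j^*\to0\ \text{weak*},\qquad\langle e_j^*,e^{**}\rangle=1\quad(j\in\mathbb N).$$
These functionals span an infinite-dimensional space, so we may assume that $e_1^*,e_2^*,e_3^*$ are linearly independent. We put $\omega=\|e^{**}\|$.

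Let $H$ be the Hilbert space of real sequences with $\|\xi\|_H^2=\sum_j2^{-j}\xi(j)^2<\infty$, and let $F=\{\xi\in H:\xi(1)=\xi(2)=0\}$. For $y\in Y$ we write
$$y(j)=\langle y,e_j^*\rangle,\qquad Vy=(y(j))_j\in c_0\subseteq H,\qquad Ly=\sum_j2^{-j}y(j)e_j^*,$$
$$p_k(y)=\sup_{j\ge k}y(j)\ge0,\qquad q(y)=\sum_k2^kp_k(y)^2 .$$
The function $q:Y\to[0,+\infty]$ is convex and lower semicontinuous. Finally, for $y_0\in Y$ let
$$P=\{y:Vy\ge0\},\qquad K(y_0)=\{y:y(j)\le\min\{0,y_0(j)\}\text{ for all large }j\},\qquad K=K(0).$$
The set $K(y_0)$ is convex, and $K(y_0)-P\subseteq K(y_0)\subseteq K$.

**Lemma 7** *For every $\xi\in c_0$ there is $h\in Y$ with $\|h\|\le2\omega\|\xi\|_\infty$ and $h(j)\ge|\xi(j)|$ for all $j$. Consequently $P-P=Y$, and for all $y,y_0\in Y$ there are arbitrarily small $h\in P$ with $y-h\in K(y_0)$.*

**Proof.** Let $U=\{\xi\in c_0:\xi\le Vh\text{ for some }\|h\|\le\omega\}$. The support function of this convex set at $\lambda\in\ell^1$ is $+\infty$ unless $\lambda\ge0$. For $\lambda\ge0$ it equals $\omega\|\sum_j\lambda_je_j^*\|\ge\|\lambda\|_1$. So $\overline U$ contains the unit ball of $c_0$.

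Hence every $\xi\in c_0$ satisfies $\xi\le Vh+\xi'$ for some $h$ and $\xi'\in c_0$ with $\|h\|\le\omega\|\xi\|_\infty$ and $\|\xi'\|_\infty\le\|\xi\|_\infty/2$. Iterating this, starting from $(|\xi(j)|)_j$, and summing proves the first statement.

Taking $\xi=Vy$ gives $y=h-(h-y)\in P-P$. For the last statement take $\xi(j)=|y(j)|+|y_0(j)|$ for $j\ge m$ and $\xi(j)=0$ for $j<m$, with $m$ large. ■

Given $\kappa\ge1$ and continuous functions $b_j:H\to[0,\infty)$, define continuous mappings $M_m:Y\to Y^*$ and a single-valued operator $T$ by
$$M_my=\kappa Ly+\sum_{j<m}b_j(Vy)e_j^*,\qquad D(T)=\Big\{y:\sum_jb_j(Vy)<\infty\Big\},\qquad Ty=\lim_mM_my .$$
For $\Omega\subseteq H$, we call $T$ an *$\Omega$-operator* if the following hold for all $m\in\mathbb N$:

(P1) $\kappa\|\xi-\xi'\|_H^2+\sum_{j<m}(\xi(j)-\xi'(j))(b_j(\xi)-b_j(\xi'))\ge0$ for all $\xi,\xi'\in H$;

(P2) $\langle v-y,M_my\rangle\le\kappa(1+\|v\|^2+q(v))$ for all $v,y\in Y$;

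(P3) $K\cap V^{-1}(\Omega)\subseteq D(T)\subseteq V^{-1}(\Omega)$;

(P4) $\langle y,Ty\rangle\ge\kappa(\|Vy\|_H^2-1)+q(y)/8$ for all $y\in D(T)$.

By (P1), the operators $M_m$ and $T$ are monotone. Since $b_j\ge0$, we have
$$\langle y_0-y,Ty\rangle\ge\langle y_0-y,M_my\rangle\quad\text{if }y\in D(T)\text{ and }y(j)\le y_0(j)\text{ for all }j\ge m.\tag{2}$$

**Lemma 8** *For every nonempty $F_\sigma$ set $\Omega\subseteq H$ there is an $\Omega$-operator. The sum of an $\Omega$-operator and an $\Omega'$-operator is an $(\Omega\cap\Omega')$-operator.*

**Proof.** The second statement follows by adding the constants $\kappa$ and the functions $b_j$.

For the first, write $\Omega$ as an increasing union of nonempty closed sets $\Omega^n$, and let $\rho_n$ be the distance from $\Omega^n$. The functions
$$f_{n,l}=\min\{1,l\rho_n\}-\min\{1,(l-1)\rho_n\}\qquad(n,l\in\mathbb N)$$
take values in $[0,1]$ and are $2l$-Lipschitz. Their sum at $\xi$ is the number of indices $n$ with $\xi\notin\Omega^n$. Replace $f_{n,l}$ by $2l$ copies of $f_{n,l}/(2l)$ and enumerate the result. We get $1$-Lipschitz functions $g_k:H\to[0,1]$ with
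$$\Omega=\Big\{\xi:\sum_kg_k(\xi)<\infty\Big\}.$$

For $\xi\in H$ and $j\ge k$ put $z_{k,j}=2^k\xi(j)+g_k(\xi)$ and
$$s_{k,k-1}=0,\qquad s_{k,j}=\max\{s_{k,j-1},\,z_{k,j}-s_{k,j-1}\},\qquad a_{k,j}=s_{k,j}-s_{k,j-1}.$$
We take $\kappa=1$ and $b_j=\sum_{k\le j}a_{k,j}$. These functions of $\xi$ are continuous and nonnegative.

Fix $k$ and omit it from the double indices. The numbers $u_j=s_j+s_{j-1}-z_j$ satisfy $u_j\ge0$ and $u_ja_j=0$. Run the same recursion with any other sequence $(z_j')$ and put $d_j=s_j-s_j'$. Then
$$(z_j-z_j')(a_j-a_j')=d_j^2-d_{j-1}^2+u_ja_j'+u_j'a_j,$$
and therefore
$$\sum_{j=k}^n(z_j-z_j')(a_j-a_j')\ge d_n^2.\tag{3}$$
If $(z'_j)$ comes from $\xi'\in H$, this yields
$$\sum_{j=k}^n(\xi(j)-\xi'(j))(a_j-a_j')\ge2^{-k}\big(d_n^2-(g_k(\xi)-g_k(\xi'))d_n\big)\ge-2^{-k-2}\|\xi-\xi'\|_H^2 .$$
Summing over $k\le n=m-1$ proves (P1).

Now let $\xi=Vy$. With $z_j'=0$, inequality (3) gives
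$$\sum_{j=k}^ny(j)a_j\ge2^{-k}(s_n^2-s_n).\tag{4}$$
Hence, for $v\in Y$,
$$\sum_{j=k}^n(v(j)-y(j))a_j\le s_np_k(v)-2^{-k}(s_n^2-s_n)\le\tfrac12\big(2^kp_k(v)^2+2^{-k}\big).$$
Together with $\langle v-y,Ly\rangle\le\|v\|^2/4$, this proves (P2).

We have $\mu_k:=\sup_jz_j=2^kp_k(y)+g_k(Vy)\ge0$. By induction $0\le s_j\le\mu_k$, and $z_j\le2s_j$. Thus $s_\infty:=\sum_ja_j$ lies in $[\mu_k/2,\mu_k]$. So $y\in D(T)$ if and only if $\sum_k\mu_k<\infty$, which gives (P3).

Finally, (4) implies
$$\sum_{j\ge k}y(j)a_j\ge2^{-k-1}(s_\infty^2-1)\ge2^kp_k(y)^2/8-2^{-k-1}.$$
Summing over $k$ gives (P4). ■

**Lemma 9** *Suppose that $\Omega$ meets every nonconstant path in $H$ that is not contained in $F$, and let $T$ be an $\Omega$-operator. Then for every $y\in Y$ there are arbitrarily small $h\in P$ with $y-h\in D(T)$. Moreover, $q$ is finite on $Q_T$.*

**Proof.** By Lemma 7 there are small $h',h''\in P$ with $y-h'\in K$ and $h''(1)>0$. The path $t\mapsto V(y-h'-th'')$, $t\in[0,1]$, meets $\Omega$. So (P3) gives the first statement.

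Let $v\in Q_T$. Choose $h_i\in P$ with $h_i\to0$ and $y_i=v/2-h_i\in D(T)$. By (1), the numbers $\langle v-y_i,Ty_i\rangle$ are bounded above. Since $v-y_i=y_i+2h_i$, (P4) gives
$$\langle v-y_i,Ty_i\rangle\ge q(y_i)/8-\kappa+2\kappa\langle h_i,Ly_i\rangle .$$
So $(q(y_i))$ is bounded, and $q(v)=4q(v/2)<\infty$ by lower semicontinuity. ■

## 4 Regularity conditions and maximality of sums

We treat Rockafellar's condition first.

**Theorem 10** *Suppose that $\Omega$ meets every nonconstant path in $H$ that is not contained in $F$. Then every $\Omega$-operator $T$ is maximal monotone and has property (R).*

**Proof.** Let $B$ be maximal monotone with $\operatorname{int}D(B)\ne\emptyset$, and let $(y_0,y_0^*)$ be monotonically related to $T+B$. We show that $(y_0,y_0^*)\in G(T+B)$. The case $B=0$ gives the maximality of $T$.

Put $C=\overline{D(B)}$ and $\Pi y=(y(1),y(2))$. Since $K(y_0)$ is dense, there is $u_0\in K(y_0)\cap\operatorname{int}C$ with $\Pi u_0\ne0$. Choose $\varrho,\beta>0$ such that the closed ball of radius $\varrho$ about $u_0$ lies in $\operatorname{int}C$ and $B$ is bounded by $\beta$ on it. By monotonicity,
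$$\langle y-u_0,v^*\rangle\ge\varrho\|v^*\|-\beta(\|y-u_0\|+\varrho)\quad\text{for all }(y,v^*)\in G(B).\tag{5}$$

*Step 1: $y_0\in C$.* Suppose not. For $v\notin C$ let $\pi(v)$ be the boundary point of $C$ on the segment $[u_0,v]$. The mapping $\pi$ is continuous, and $y_0-\pi(y_0)=s(\pi(y_0)-u_0)$ for some $s>0$. On a small open ball $U$ about $\pi(y_0)$ we have $\|y_0-y-s(y-u_0)\|\le s\varrho/2$. By (5) there is a constant $\beta'$ with
$$\langle y_0-y,v^*\rangle\ge\tfrac12s\varrho\|v^*\|-\beta'\quad\text{for }y\in U,\ v^*\in By.\tag{6}$$

Choose $v\in K(y_0)$ close to $y_0$ such that $\Pi u_0$ and $\Pi v$ are linearly independent. Since $P-P=Y$, we can choose a small $h\in P$ such that $\Pi h$ and $\Pi(v-u_0)$ are linearly independent. The points $\pi(v-th)$, $t\in[0,1]$, then lie in $U\cap K(y_0)$. Their images under $V$ form a nonconstant path, which is not contained in $F$ because $\Pi\pi(v)\neq0$. By (P3), one of these boundary points, say $\bar y$, belongs to $D(T)$.

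By Lemma 9 there are $t_i\downarrow0$ and $h_i\in P$ with $h_i\to0$ such that
$$y_i=(1-t_i)\bar y+t_iu_0-h_i\in D(T)\cap U\cap\operatorname{int}C .$$
For some $m$ independent of $i$ we have $y_i(j)\le y_0(j)$ for all $j\ge m$. Take $v_i^*\in By_i$. The monotone relation and (2) give
$$\langle y_0-y_i,v_i^*\rangle\le\langle y_0-y_i,y_0^*-M_my_i\rangle .$$
By (6), $(v_i^*)$ is bounded, and hence $\bar y\in D(B)$.

The set $B\bar y=B\bar y+N_C(\bar y)$ is unbounded, since $\bar y$ is a boundary point of $C$. On the other hand, $\langle y_0-\bar y,v^*\rangle\le\langle y_0-\bar y,y_0^*-T\bar y\rangle$ for all $v^*\in B\bar y$. This contradicts (6).

*Step 2: $y_0\in D(T)$.* Let $u\in\operatorname{int}C$ satisfy $u(j)\le y_0(j)$ for all $j\ge m$, and let $u^*\in Bu$. We claim that
$$\langle y_0-u,\,y_0^*-u^*-M_my_0\rangle\ge0.\tag{7}$$
Put $w=y_0-u$ and fix $t\in(0,1)$. By Step 1, $y_0-tw\in\operatorname{int}C$. Choose $h_i\in P$ with $h_i\to0$ and $y_i=y_0-tw-h_i\in D(T)\cap\operatorname{int}C$. Take $v_i^*\in By_i$; this sequence is bounded by Theorem 1(a). By (2) and the monotonicity of $B$,
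$$\langle y_0-y_i,y_0^*-v_i^*-M_my_i\rangle\ge0,\qquad\langle y_i-u,v_i^*-u^*\rangle\ge0 .$$
Divide the first inequality by $t$ and the second by $1-t$, add them, and let $i\to\infty$. We obtain $\langle w,y_0^*-u^*-M_m(y_0-tw)\rangle\ge0$. Letting $t\downarrow0$ proves (7).

Choose $m_0$ with $u_0(j)\le y_0(j)$ for $j\ge m_0$. For $m\ge m_0$, Lemma 7 gives $h\in P$ with $\|h\|\le\varrho$ and $h(j)\ge\varrho/(2\omega)$ for $j<m$. Inequality (7) for $u=u_0-h$ bounds
$$\sum_{j<m}b_j(Vy_0)\,(y_0-u_0+h)(j)$$
from above, independently of $m$. The terms with $j<m_0$ are uniformly bounded. Each other term is at least $\varrho\, b_j(Vy_0)/(2\omega)$. Hence $\sum_jb_j(Vy_0)<\infty$.

*Step 3: $z^*:=y_0^*-Ty_0$ belongs to $By_0$.* Letting $m\to\infty$ in (7) gives $\langle y_0-u,z^*-u^*\rangle\ge0$ for all $u\in K(y_0)\cap\operatorname{int}C$ and $u^*\in Bu$. By density and local boundedness, every $u\in\operatorname{int}C$ admits some $u^*\in Bu$ satisfying this inequality.

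Let $(v,v^*)\in G(B)$, $u_0^*\in Bu_0$ and $t\in(0,1)$. Take such a $u^*$ at the point $u=\frac{1-t}2(y_0+v)+tu_0$. Then
$$\tfrac{1-t}2\langle y_0-u,z^*-u^*\rangle+\tfrac{1-t}2\langle v-u,v^*-u^*\rangle+t\langle u_0-u,u_0^*-u^*\rangle\ge0 .$$
The terms containing $u^*$ cancel. Letting $t\downarrow0$ yields $\langle y_0-v,z^*-v^*\rangle\ge0$. By the maximality of $B$ we get $z^*\in By_0$. ■

The next theorem is the central step. We approximate $T$ by operators of type (NI) and move along a path in the graph of the approximating sum until it meets $\Omega$.

**Theorem 11** *Suppose that $\Omega$ meets every nonconstant path in $H$. Then every $\Omega$-operator $T$ has property (W).*

**Proof.** Let $S$ be maximal monotone of type (NI) and let (v) hold. The operator $T$ is maximal monotone by Theorem 10. Fix $(z,z^*)\in X\times X^*$ and $\varepsilon\in(0,1]$. By Theorem 3 it suffices to find $(x,x^*)\in G(S)$ with $Ax\in D(T)$ and
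$$\langle x-z,\,x^*+A^*TAx-z^*\rangle\le4\varepsilon.\tag{8}$$

*Step 1: a quantitative form of (v).* The closed subspace $\bigcup_{\lambda>0}\lambda(Q_T-A(Q_S))$ contains $Q_T-Q_T$. By Lemma 9 the latter set is dense, so the subspace is $Y$. Consider the increasing sequences of convex sets
$$U_n=\{u\in X:\|u\|\le n,\ \varphi_S(u,u^*)\le n\text{ for some }\|u^*\|\le n\},$$
$$W_n=\{v\in Y:\|v\|\le n,\ q(v)\le n\},\qquad Z_n=W_n-A(U_n).$$
By Lemma 9, $0\in Z_n$ for large $n$, and $\bigcup_nn(Z_n\cap-Z_n)=Y$. By Baire's theorem some $\overline{Z_n}$ is a neighbourhood of $0$. We fix this $n$ and a number $\delta>0$ such that
$$\delta\|y^*\|\le\sup\{\langle v-Au,y^*\rangle:u\in U_n,\ v\in W_n\}\quad\text{for all }y^*\in Y^*.\tag{9}$$

*Step 2: an auxiliary operator.* Let $\Lambda>0$; its value will be fixed in Step 4. Put
$$\gamma_j=\min\{0,(Az)(j)\},\qquad\eta_m=(n2^{-m})^{1/2}+\sup_{j\ge m}|(Az)(j)|>0,$$
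and choose $m$ with $\Lambda\eta_m\le\varepsilon$. For $v\in W_n$ and $j\ge m$ we have
$$v(j)\le v(j)-\gamma_j\le\eta_m.\tag{10}$$

The function $f(y)=\Lambda\sup_{j\ge m}(y(j)-\gamma_j)$ is nonnegative, convex and continuous. It is the composition of $y\mapsto Vy-\gamma\in c_0$ with the support function of a weak* compact convex subset of $\ell^1$. Accordingly, the elements of $\partial f(y)$ have the form $\sum_{j\ge m}\lambda_je_j^*$ with
$$\lambda_j\ge0,\qquad\sum_j\lambda_j\le\Lambda,\qquad\sum_j\lambda_j(y(j)-\gamma_j)=f(y).\tag{11}$$
If $\sum_j\lambda_j<\Lambda$, these relations force $f(y)=0$.

By (P1), $M_m=V^*MV$ for a continuous monotone mapping $M:H\to H^*$, where $V$ is now regarded as a mapping into $H$. Such an $M$ is maximal monotone of type (NI). Since $M$, $M_m$ and $\partial f$ are everywhere defined, repeated use of Theorem 2(a) shows that
$$\widehat S=S+A^*(M_m+\partial f)A$$
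is maximal monotone of type (NI).

*Step 3: a path.* Let $\sigma$ be given by Lemma 6 for $\widehat S$, $\varepsilon$ and the set
$$\mathcal Z=\{(z,u^*):\|u^*-z^*\|\le\Lambda\|A\|\}.$$
Let $x_0$ be the first component of $\sigma(z,z^*)$, and choose $l\ge m$ with $(Ax_0)(l)>-\eta_m$. For $t\in[0,\Lambda]$ put
$$(x_t,\widehat x_t^*)=\sigma(z,z^*-tA^*e_l^*),\qquad y_t=Ax_t .$$
The mapping $t\mapsto y_t$ is continuous. Let $t_1$ be the largest number in $[0,\Lambda]$ such that $y_t(l)\ge-\eta_m$ on $[0,t_1]$.

Fix $t\in[0,t_1]$ and put $w_t^*=\widehat x_t^*+tA^*e_l^*$. By the definition of $\widehat S$,
$$w_t^*=x_t^*+A^*y_t^*,\qquad x_t^*\in Sx_t,\qquad y_t^*=M_my_t+\sum_{j\ge m}\lambda_je_j^*+te_l^*,$$
where the $\lambda_j$ depend on $t$ and satisfy (11) at $y_t$. The choice of $\sigma$ gives
$$\tfrac12\|x_t-z\|^2+\tfrac12\|w_t^*-z^*\|^2+\langle x_t-z,w_t^*-z^*\rangle<\varepsilon.\tag{12}$$

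*Step 4: a bound for the multipliers.* Let $u\in U_n$ and $v\in W_n$. By (P2), (10), (11) and $y_t(l)\ge-\eta_m$,
$$\langle v-y_t,y_t^*\rangle\le\kappa(1+n^2+n)+\Lambda\eta_m+2\Lambda\eta_m\le\kappa(1+n^2+n)+3 .$$
By (1), $\langle u-x_t,x_t^*\rangle\le n+n\|x_t\|$. We insert these bounds and (12) into the identity
$$\begin{aligned}\langle v-Au,y_t^*\rangle={}&\langle v-y_t,y_t^*\rangle+\langle u-x_t,x_t^*\rangle+\langle x_t-z,w_t^*-z^*\rangle\\&+\langle z-u,w_t^*-z^*\rangle+\langle x_t-u,z^*\rangle .\end{aligned}$$
In view of (9) we obtain
$$\delta\|y_t^*\|+\tfrac12\|x_t-z\|^2+\tfrac12\|w_t^*-z^*\|^2\le\alpha_1\big(1+\|x_t-z\|+\|w_t^*-z^*\|\big),$$
where $\alpha_1$ depends only on $\kappa,n,z,z^*$. This bounds $\|x_t\|$ and $\|y_t^*\|$. Applying $e^{**}$ gives
$$t+\sum_j\lambda_j\le\langle y_t^*-\kappa Ly_t,e^{**}\rangle\le\omega(\|y_t^*\|+\kappa\|y_t\|)\le\alpha_2,\tag{13}$$
where $\alpha_2$ is independent of $\Lambda,m,l,t$ and $\varepsilon$. We now fix $\Lambda=\alpha_2+1$.

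*Step 5: conclusion.* By (13) we have $t_1<\Lambda$, so $y_{t_1}(l)=-\eta_m<y_0(l)$. Thus the path $t\mapsto Vy_t$, $t\in[0,t_1]$, is nonconstant. Again by (13), $\sum_j\lambda_j<\Lambda$ along this path, so $f(y_t)=0$. This means that $y_t(j)\le\gamma_j$ for $j\ge m$, and in particular $y_t\in K$.

Choose $t\in[0,t_1]$ with $Vy_t\in\Omega$. Then $y_t\in D(T)$ by (P3). From (2) and (11),
$$\langle y_t-Az,Ty_t-y_t^*\rangle\le\sum_{j\ge m}\lambda_j\big((Az)(j)-\gamma_j\big)+t\big((Az)(l)-y_t(l)\big)\le3\Lambda\eta_m\le3\varepsilon .$$
By (12), $\langle x_t-z,w_t^*-z^*\rangle<\varepsilon$. Adding the last two inequalities gives (8) for $(x_t,x_t^*)$. ■

To reach arbitrary nonreflexive spaces we extend from a separable subspace.

**Lemma 12** *Let $Y_0$ be a closed linear subspace of a Banach space $Y$, and let $T:Y_0\rightrightarrows Y_0^*$ be maximal monotone with domain dense in $Y_0$. Each of the properties (R) and (W) passes from $T$ to $\widetilde T$.*

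**Proof.** Suppose that $T$ has (R), and let $B$ be maximal monotone on $Y$ with $D(T)\cap\operatorname{int}D(B)\neq\emptyset$. By Theorem 1(b) and Proposition 4, $B+N_{Y_0}=\widetilde{B_0}$ for a maximal monotone $B_0$ on $Y_0$ with $D(B_0)=D(B)\cap Y_0$. Then $T+B_0$ is maximal monotone, and its extension is $\widetilde T+B$.

Suppose that $T$ has (W). Let $S$ be maximal monotone of type (NI), and let (v) hold for $S$, $A$, $\widetilde T$. The definition of the Fitzpatrick function gives $Q_{\widetilde T}=Q_T$. The closed subspace $\bigcup_{\lambda>0}\lambda(A(Q_S)-Q_T)$ contains $Q_T-Q_T$, hence $Y_0$. It therefore equals $\bigcup_{\lambda>0}\lambda(A(Q_S)-Y_0)$.

By Theorem 2(a) and Proposition 4, $S+A^*N_{Y_0}A=\widetilde{S_0}$, where $S_0$ is maximal monotone of type (NI) on $X_0=A^{-1}(Y_0)$. The graph of $S_0$ consists of the pairs $(x,x^*|_{X_0})$ with $x\in X_0$ and $x^*\in Sx$. Hence $Q_S\cap X_0\subseteq Q_{S_0}$.

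Every $y\in Y_0$ has the form $\lambda(Au-v)$ with $\lambda>0$, $u\in Q_S$ and $v\in Q_T$, and then $u\in X_0$. So (v) holds for $S_0$, $T$ and the restriction $A_0:X_0\to Y_0$ of $A$. Thus $S_0+A_0^*TA_0$ is maximal monotone. Its extension is $\widetilde{S_0}+A^*\widetilde TA=S+A^*\widetilde TA$. ■

We come to the main result. For a nonempty finite set $I\subseteq\mathbb N$ we write $T_I=\sum_{i\in I}T_i$.

**Theorem 13** *Let $Y$ be a nonreflexive Banach space. Let $\Delta$ be a family of nonempty finite subsets of $\mathbb N$ that contains all singletons and all nonempty subsets of its members. Then there are a closed linear subspace $Y_0\subseteq Y$ and maximal monotone operators $T_i:Y\rightrightarrows Y^*$, $i\in\mathbb N$, such that for all nonempty finite $I,I'\subseteq\mathbb N$:*

*(a) $D(T_I)-D(T_{I'})=Y_0$;*

*(b) if $I\in\Delta$, then $T_I$ is maximal monotone and has properties (R) and (W);*

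*(c) if $I\notin\Delta$, then $T_I$ is not maximal monotone.*

*If $Y$ is separable or Asplund, one can take $Y_0=Y$ and the $T_i$ single-valued and densely defined.*

**Proof.** Every nonreflexive space has a separable nonreflexive closed subspace. By Proposition 4 and Lemma 12 it therefore suffices to treat the case where $Y$ is separable or Asplund, with $Y_0=Y$.

The mapping $\xi\mapsto(\arctan\xi(j))_j$ injects $H$ continuously into the compact metric space $[-\pi/2,\pi/2]^{\mathbb N}$. The image of a nonconstant path in a metric space contains an arc. So Theorem 5 gives a continuous $\theta:H\to\mathbb R$ that is nonconstant along every nonconstant path. If $E\subseteq\mathbb R$ is dense, then $\theta^{-1}(E)$ meets every nonconstant path, by the intermediate value theorem.

Choose pairwise disjoint countable dense sets $E^J\subseteq\mathbb R$, $J\in\Delta$, and put
$$E_i=\bigcup_{J\in\Delta,\ i\in J}E^J,\qquad\Omega_\infty=\{\xi:\|\xi\|_H\ge1\},\qquad\Omega_i=\theta^{-1}(E_i)\cup\Omega_\infty .$$
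Each $\Omega_i$ is an $F_\sigma$ set. Let $T_i$ be an $\Omega_i$-operator. By Lemma 8, $T_I$ is an $\Omega_I$-operator, where
$$\Omega_I=\bigcap_{i\in I}\Omega_i=\theta^{-1}\Big(\bigcup_{J\in\Delta,\ I\subseteq J}E^J\Big)\cup\Omega_\infty .$$

If $I\in\Delta$, then $\Omega_I\supseteq\theta^{-1}(E^I)$ meets every nonconstant path. So (b) follows from Theorems 10 and 11, and $D(T_I)$ is dense by Lemma 9.

If $I\notin\Delta$, then $\Omega_I=\Omega_\infty$. By (P3) and (P4), $\langle y,T_Iy\rangle\ge0$ for all $y\in D(T_I)$, while $0\notin D(T_I)$. So $(0,0)$ is monotonically related to $T_I$ and is not in its graph. This proves (c).

Finally, let $y\in Y$. By Lemma 7 there is $h$ with $h(j)\ge|y(j)|$ for all $j$ and $h(1)\ge|y(1)|+2$. Both $y-h$ and $-h$ lie in $K\cap V^{-1}(\Omega_\infty)$, which is contained in every $D(T_I)$. This proves (a). ■

Taking for $\Delta$ the nonempty sets with fewer than $n$ elements gives the following.

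**Corollary 14** *Let $Y$ be a nonreflexive Banach space and $n\ge2$. There are operators $T_1,\dots,T_n$ on $Y$ such that every nonempty proper subsum is maximal monotone with properties (R) and (W), any two subsums satisfy (ii) with $A=\mathrm{id}_Y$, and $T_1+\dots+T_n$ is not maximal monotone.*

The same construction separates the two properties.

**Theorem 15** *Every nonreflexive Banach space $Y$ carries a maximal monotone operator $T$ with property (R) and a closed linear subspace $Z$ of codimension two such that $D(T)-Z=Y$ and $T+N_Z$ is not maximal monotone. For the inclusion $A:Z\to Y$, the operator $A^*TA$ is not maximal monotone either. In particular, $T$ does not have property (W).*

**Proof.** Apply Section 3 to a separable nonreflexive closed subspace $Y_0$ of $Y$. Let $T_0$ be an $\Omega$-operator for the $F_\sigma$ set $\Omega=(H\setminus F)\cup\Omega_\infty$. By Theorem 10, Proposition 4 and Lemmas 9 and 12, $T=\widetilde{T_0}$ is maximal monotone and has (R). Extend $e_1^*$ and $e_2^*$ to $Y$, and let $Z$ be the intersection of their kernels.

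The set $K$ is convex and dense in $Y_0$, so $v\mapsto(v(1),v(2),v(3))$ maps it onto $\mathbb R^3$. Given $y\in Y$, we can thus choose $v\in K$ with $v-y\in Z$ and $v(3)=3$. Then $Vv\in\Omega_\infty$, so $v\in D(T)$. Hence $D(T)-Z=Y$.

If $y\in D(T)\cap Z$, then $Vy\in F\cap\Omega\subseteq\Omega_\infty$. So $y\neq0$, and $\langle y,T_0y\rangle\ge0$ by (P4). Therefore $(0,0)$ is monotonically related to $T+N_Z$ and to $A^*TA$, and it lies in neither graph. ■

**Remark 1** (a) Under (iii) the sum can even have an empty graph. Let $Y$ be nonreflexive and separable or Asplund. Take a $\theta^{-1}(E)$-operator for each coset $E$ of $\mathbb Q$ in $\mathbb R$. This gives continuum many maximal monotone operators with (R) and (W) and with pairwise disjoint domains. Fix $h\in P$ with $h(1)>0$. For $y\in K-h$, the segments $[y-h,y]$ and $[y,y+h]$ lie in $K$ and meet each of these domains. So the convex hull of each domain contains $K-h$. Since $K-K=Y$, any two of the operators satisfy (iii).

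(b) Property (W) does not pass to products. For the operators of Corollary 14 with $n=2$, the product $T_1\times T_2$ violates the chain rule for the diagonal mapping $y\mapsto(y,y)$. So the reduction of sums to compositions in [5, Remark 4(b)] leaves the class of operators with (W).

(c) Nonreflexivity is necessary in Corollary 14 and Theorem 15, by Theorem 2(a). Our arguments rely on nonconvex domains, and we do not know whether these two results can be obtained with convex ones.
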